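\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\err}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\out}{\mathrm{out}}

\title{Optimal Sample Complexity of Strategic Classification\\ under Unknown Personalized Manipulation}
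\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strategic classification with personalized ball manipulations, each agent can move her feature vector within a radius of her own, which the learner never sees. Shao, Blum and Montasser (2023) left open the PAC sample complexity of this problem when only the manipulated feature vector is observed. For a class of $n$ hypotheses, the known bounds were $\Omega(\log(n)/\epsilon)$ and $\widetilde O(n/\epsilon)$. We show that the answer is $\Theta(\log(1+n\epsilon)/\epsilon^2)$ and that a proper learner attains it. For fixed $\epsilon$, this is an exponential improvement.

When the original feature vector is also observed, we replace their bound $O(\log^2(n)/\epsilon)$ by the tight rate $\Theta(\log (n)\log(\min\{n,1/\epsilon\})/\epsilon)$. We also answer their two other questions for PAC learning under ball manipulations. The agnostic sample complexity is $\Theta(\log(1+n\epsilon)/\epsilon^3)$, and an arbitrary class is learnable if and only if a combinatorial parameter, its distance dimension, is finite.
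\end{abstract}

\section{Introduction}
People who are subject to a classifier often change their features in order to pass it \citep{hardt2016strategic}. A borrower may move debt between accounts before applying for a loan, and a job applicant may pay to have her r\'esum\'e tuned to a screening tool. How far a person can go depends on her money, time and knowledge. Two people with the same features may therefore have different abilities to manipulate, and the decision maker usually knows neither.

\citet{shao2023} modeled this by giving each agent a private manipulation set, most importantly a ball of private radius around her feature vector. The learner meets i.i.d.\ agents one at a time and sees how each responds to the one classifier deployed for her. It cannot evaluate other hypotheses on the same agent, so it cannot minimize empirical risk. They showed that polylogarithmically many agents in the size of the class nevertheless suffice, provided that each agent's original features are revealed.

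Often the decision maker sees only what the agent submits. For this case the best known algorithm tries the hypotheses one after another. \citet{shao2023} proved that this is nearly optimal among \emph{conservative} algorithms, which learn only from their mistakes, and asked whether other algorithms can do better. We show that they can do exponentially better, and we find the exact rate. The useful information comes from negative agents who are correctly rejected, because such agents do not manipulate. Comparing them with the whole negative population tells us about the negative agents who were accepted, although we never see the original features of the latter.

\paragraph{Related work}
The closest work is \citet{shao2023}, whose bounds are, to our knowledge, still the best in this model. PAC learning with known manipulation sets is studied by \citet{sundaram2021} and \citet{filmus2026}, among others. \citet{cohen2024} consider a manipulation graph of bounded degree that is either known or drawn from a known class. There the manipulation set is a function of the feature vector, while here it is not. \citet{lechner2023} treat unknown manipulations under a different loss. In online learning with manipulation graphs, \citet{ahmadi2024} give a combinatorial dimension, and \citet{hutton2026} obtain the optimal agnostic regret for a known graph. These results do not apply to private radii.

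We use several existing ideas. From \citet{shao2023} we take the ordering of hypotheses by distance, the deployment of random unions, the output of a union of two hypotheses, and the use of singleton classes for lower bounds. Deploying a constant classifier to see unmanipulated features appears in \citet{ahmadi2023}, \citet{cohen2024} and \citet{hutton2026}. With a known graph this reveals all losses, but here it says nothing about the radius. Estimating an unseen part of a distribution by subtraction is familiar from learning with positive and unlabeled data \citep{denis1998}, and our updates are multiplicative weights with estimated losses \citep{auer2002}. Our lower bounds use a truncated change of measure in the spirit of \citet{simchowitz2017}. The agnostic construction resembles those for posted prices \citep{kleinberg2003,paesleme2023}, where the rate $\epsilon^{-3}$ also arises. The distance dimension adapts order shattering \citep{anstee2002}, and is related to the exponential dimension of \citet{brukhim2022} and the level-constrained trees of \citet{hanneke2024}. Passing to a finite class through an unlabeled sample is standard; see \citet{hopkins2022}.

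\section{Model}\label{sec:model}
\paragraph{Strategic classification}
We use the model of \citet{shao2023}. Let $(\cX,d)$ be a known metric space and $\cH\subseteq\{+1,-1\}^{\cX}$ a hypothesis class. An \emph{agent} $(x,r,y)$ has an original feature vector $x$, a radius $r\ge0$ and a label $y$. For a classifier $f$, let
\[
d(x,f)=\min\{d(x,x') : f(x')=+1\},
\]
with $d(x,f)=\infty$ if $f$ is all-negative. As in that work, we consider only classifiers for which the minimum is attained. The union $f\vee g$ is positive wherever $f$ or $g$ is, so $d(x,f\vee g)=\min\{d(x,f),d(x,g)\}$.

If $d(x,f)\le r$, the agent moves to a nearest positive point $\Delta$ and is \emph{accepted}: $\hat y=+1$. Otherwise she stays at $\Delta=x$ and is \emph{rejected}: $\hat y=-1$. Ties are broken by a fixed rule depending only on $x$ and $f$, so $(x,f,\hat y)$ determines $\Delta$. Our upper bounds hold under any tie-breaking. In \emph{non-ball} manipulations, the ball is replaced by an arbitrary private set containing $x$, and the agent is accepted if this set contains a positive point.

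For a distribution $\cD$ over agents, the strategic loss is $\err(f)=\Pr_{\cD}(\hat y\ne y)$. A \emph{predictor} is a distribution over classifiers. The agent responds to the classifier that is drawn, so the loss of a predictor is the average loss. A predictor is \emph{proper} if it is supported on $\cH$.

\paragraph{PAC learning}
Round $t$ of training has three steps.
\begin{enumerate}[itemsep=0pt]
\item An agent $(x_t,r_t,y_t)\sim\cD$ is drawn, and the learner sees a context $C$.
\item The learner deploys a classifier $f_t$, not necessarily from $\cH$.
\item The learner sees $y_t$, $\hat y_t$ and a feedback $F$.
\end{enumerate}
From easiest to hardest, the four settings $(C,F)$ are $(x,\Delta)$, $(\perp,(x,\Delta))$, $(\perp,\Delta)$ and $(\perp,\perp)$, where $\perp$ means that nothing is shown. After training, the learner outputs a predictor $f_\out$. Let $\OPT=\inf_{h\in\cH}\err(h)$. We call $\cD$ \emph{realizable} if some $h^*\in\cH$ has $\err(h^*)=0$.

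\begin{definition}
The sample complexity $\SC_{C,F}(\cH,\epsilon,\delta)$ is the least number of rounds in which some learner achieves $\err(f_\out)\le\epsilon$ with probability at least $1-\delta$ for every realizable $\cD$. In $\SC^{\mathrm{prop}}$ the output must be proper. In $\SC^{\mathrm{agn}}$ the distribution is arbitrary and the goal is $\err(f_\out)\le\OPT+\epsilon$. Writing $n$ in place of $\cH$ denotes the supremum over all metric spaces and all classes of size $n$.
\end{definition}

Throughout, $n=|\cH|\ge2$, $\epsilon\le1/100$ and $\delta\le1/8$. When $\delta$ is omitted it equals $1/8$. All hidden constants are universal. Our lower bounds allow randomized outputs. At $\delta=1/8$, our upper bounds also hold for deterministic outputs: run the learner with parameters $(\epsilon/16,1/16)$, draw one classifier from its output, and apply Markov's inequality to the excess loss.

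\section{Overview of Results}
Without manipulation, $O(\log(n)/\epsilon)$ examples suffice. With manipulation, trying the hypotheses in turn takes $O(n/\epsilon)$ agents in every setting. Our main question is the following.
\begin{center}
\textbf{\textit{Is a logarithmic dependence on $n$ possible when only manipulated features are seen?}}
\end{center}
It is possible, at the price of a second factor of $1/\epsilon$. Table~\ref{tab:res} lists the rates.
\begin{itemize}[leftmargin=*]
\item Settings $(x,\Delta)$ and $(\perp,(x,\Delta))$: The classical rate is not attainable. Private radii cost exactly a factor of $\log\min\{n,1/\epsilon\}$, whether $x$ is shown before or after deployment.
\item Setting $(\perp,\Delta)$: The rate is $\log(1+n\epsilon)/\epsilon^2$. Trying the hypotheses in turn is optimal for $n\le1/\epsilon$, and beyond this point the growth in $n$ is logarithmic. Proper learners have the same rate even if they are shown $x$ afterwards.
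\item Setting $(\perp,\perp)$ and non-ball manipulations: The rate is $n/\epsilon$, with no logarithmic factors.
\item Agnostic learning: The rate is $\log(1+n\epsilon)/\epsilon^3$ in both $(\perp,(x,\Delta))$ and $(\perp,\Delta)$.
\item Infinite classes: One dimension characterizes learnability in the first three settings, both realizable and agnostic.
\end{itemize}

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\toprule
& setting & \citet{shao2023} & this paper\\
\midrule
ball & $(x,\Delta)$, $(\perp,(x,\Delta))$ & $\Omega(\frac{\log n}{\epsilon})$, $O(\frac{\log^2 n}{\epsilon})$ & $\Theta(\frac{\log n\cdot\log\min\{n,1/\epsilon\}}{\epsilon})$ (Thm~\ref{thm:x})\\
& $(\perp,(x,\Delta))$, proper & $\Omega(\frac n\epsilon)$ for $\epsilon\le\frac1{3n}$ & $\Theta(\frac{\log(1+n\epsilon)}{\epsilon^2})$ (Thm~\ref{thm:proper})\\
& $(\perp,\Delta)$ & $\Omega(\frac{\log n}{\epsilon})$, $\widetilde O(\frac n\epsilon)$ & $\Theta(\frac{\log(1+n\epsilon)}{\epsilon^2})$ (Thm~\ref{thm:main})\\
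& $(\perp,\perp)$ & $\widetilde\Theta(\frac n\epsilon)$ & $\Theta(\frac n\epsilon)$ (Thm~\ref{thm:none})\\
& $(\perp,(x,\Delta))$, $(\perp,\Delta)$, agnostic & open & $\Theta(\frac{\log(1+n\epsilon)}{\epsilon^3})$ (Thm~\ref{thm:agn})\\
\midrule
non-ball & all & $\widetilde\Theta(\frac n\epsilon)$ & $\Theta(\frac n\epsilon)$ (Thm~\ref{thm:nonball})\\
\bottomrule
\end{tabular}
\caption{Worst-case sample complexity at constant confidence. A smaller earlier bound for $(x,\Delta)$ concerns a different kind of output; see Remark~\ref{rem:output}.}
\label{tab:res}
\end{table}

\section{Ball Manipulations}
Our algorithms keep a distribution $p$ over $\cH$ and measure distances by their quantiles under $p$. Given $x$, sort $\cH$ by increasing $d(x,h)$, breaking ties by a fixed order. Let $a_x(h)$ be the $p$-mass of the hypotheses before $h$, and let $q_x(h,v)=a_x(h)+v\,p(h)$ for $v\in(0,1)$.

Let $\kappa$ be a distribution on the positive integers. A \emph{$(p,\kappa)$-probe} consists of independent draws $K\sim\kappa$, $g_1,\dots,g_K\sim p$ and $v_0,\dots,v_K\sim\mathrm{Unif}(0,1)$. It defines a classifier, a position for that classifier, and a position for each hypothesis:
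\[
f=g_1\vee\dots\vee g_K,\qquad M(x)=\min_{1\le j\le K}q_x(g_j,v_j),\qquad u_h(x)=q_x(h,v_0).
\]
We omit the argument $x$ when it is clear. In these coordinates, the unknown radius becomes a threshold in $[0,1]$. The probe compares this threshold with a random point whose law does not depend on $x$.

\begin{lemma}\label{lem:probe}
Fix $p$ and an agent $(x,r,y)$, and let $\rho=p(\{h:d(x,h)\le r\})$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $h$ accepts the agent then $u_h\le\rho$, and otherwise $u_h\ge\rho$.
\item If $f$ accepts the agent then $M<\rho$, and otherwise $M>\rho$.
\item $M$ is independent of $(u_h)_{h\in\cH}$ and has density $\mu(m)=\E[K(1-m)^{K-1}]$ on $(0,1)$.
\item If $h\sim p$ independently of the probe, then $u_h$ is uniform on $(0,1)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:tech}.

\subsection{Settings $(x,\Delta)$ and $(\perp,(x,\Delta))$: Observing $x_t$}

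\begin{theorem}\label{thm:x}
We have
\[
\SC_{\perp,(x,\Delta)}(n,\epsilon,\delta)=O\Big(\frac{\log(n/\delta)\cdot\log\min\{n,1/\epsilon\}}{\epsilon}\Big),\qquad
\SC_{x,\Delta}(n,\epsilon)=\Omega\Big(\frac{\log n\cdot\log\min\{n,1/\epsilon\}}{\epsilon}\Big).
\]
At constant confidence, both bounds are therefore tight in both settings.
\end{theorem}

The upper bound comes from Algorithm~\ref{alg:x}, a refinement of Algorithm~2 of \citet{shao2023}. We write $H_N=\sum_{k=1}^N1/k$, and $p\vee p$ for the union of two independent draws from $p$.

\begin{algorithm}[H]
\caption{Harmonic Probing, with parameters $N$, $T$ and $\zeta\in\{0,\frac12\}$}\label{alg:x}
\begin{algorithmic}[1]
\STATE Set $w(h)=1$ for all $h\in\cH$, and $\kappa(k)=1/(kH_N)$ for $k\in[N]$.
\FOR{$t=1,\dots,T$}
\STATE Let $p_t\propto w$. Draw a $(p_t,\kappa)$-probe, deploy its classifier, and observe $x,y,\hat y$.
\STATE Call $h$ \emph{exposed} if $(y,\hat y)=(-1,+1)$ and $u_h\le M$, or if $(y,\hat y)=(+1,-1)$ and $u_h\ge M$.
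\STATE Multiply the weight of each exposed hypothesis by $\zeta$.
\ENDFOR
\STATE Output the uniform mixture of $p_1\vee p_1,\dots,p_T\vee p_T$.
\end{algorithmic}
\end{algorithm}

In the lower bound, the false positives of each wrong hypothesis are spread evenly over logarithmically many scales of $\rho$. Every scale contributes to the loss, but a deployed classifier makes progress only at the rate of one scale. The proof is in Appendix~\ref{app:x}.

\begin{remark}\label{rem:output}
Theorem~2 of \citet{shao2023} states the bound $O(\frac{\log n}{\epsilon}\log\frac{\log n}{\delta})$ for $(x,\Delta)$, which at $\epsilon=1/n$ is below our lower bound. Their Strategic Halving algorithm chooses its classifier as a function of $x_t$. Its online-to-batch conversion therefore yields a rule $x\mapsto f$, which needs the original features of every future agent. Their bound is valid for such rules. By Theorem~\ref{thm:x}, it cannot hold for a predictor that is fixed before the agent arrives.
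\end{remark}

The output of Algorithm~\ref{alg:x} is improper. For proper learners, \citet{shao2023} proved a lower bound of $\Omega(n/\epsilon)$ by a construction that requires $\epsilon\le1/(3n)$. The next theorem, proved in Appendix~\ref{app:proper}, covers the whole range.

\begin{theorem}\label{thm:proper}
$\SC^{\mathrm{prop}}_{\perp,(x,\Delta)}(n,\epsilon)=\Theta(\log(1+n\epsilon)/\epsilon^2)$.
\end{theorem}

\subsection{Settings $(\perp,\Delta)$ and $(\perp,\perp)$: Not Observing $x_t$}
Our main result is the following.

\begin{theorem}\label{thm:main}
We have
\[
\SC_{\perp,\Delta}(n,\epsilon)=\Theta\Big(\frac{\log(1+n\epsilon)}{\epsilon^2}\Big).
\]
For general $\delta$, a proper learner succeeds with $O\big(\min\big\{\frac{\log(1+n\epsilon)+\log(1/\delta)}{\epsilon^2},\frac{n+\log(1/\delta)}{\epsilon}\big\}\big)$ agents.
\end{theorem}

The difficulty is that a false positive hides $x$, so we cannot tell which hypotheses it exposes. However, for every function $G$,
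\[
\E[G(x)\one{y=-1,\hat y=+1}]=\E[G(x)\one{y=-1}]-\E[G(x)\one{y=-1,\hat y=-1}].
\]
Both terms on the right can be sampled. For the first we deploy the all-negative classifier, and the second involves only rejected agents. Algorithm~\ref{alg:main} uses this difference to score every hypothesis.

\begin{algorithm}[H]
\caption{Paired Probing, with parameters $\kappa$, $T$ and $\phi,\psi:[0,1]^2\to[0,\frac12]$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $w(h)=1$ for all $h\in\cH$.
\FOR{$t=1,\dots,T$}
\STATE Let $p_t\propto w$ and draw a $(p_t,\kappa)$-probe.
\STATE Deploy its classifier. Observe $y$ and $\hat y$, and also $x=\Delta$ if $\hat y=-1$.
\STATE Deploy the all-negative classifier to the next agent. Observe her features $x'$ and label $y'$.
\STATE For each $h$, divide $w(h)$ by $1+Z(h)$, where $Z=A+B'-B$ and
\begin{align*}
A(h)&=\one{y=+1,\hat y=-1}\,\psi(u_h(x),M(x)),\\
B(h)&=\one{y=-1,\hat y=-1}\,\phi(u_h(x),M(x)),\\
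B'(h)&=\one{y'=-1}\,\phi(u_h(x'),M(x')).
\end{align*}
\ENDFOR
\STATE Return $\bar p=\frac1T\sum_{t=1}^Tp_t$ and the shortlist $S=\{h:p_{T+1}(h)\ge\epsilon\}$, where $p_{T+1}\propto w$.
\end{algorithmic}
\end{algorithm}

Three choices lead to the exact rate. First, dividing by $1+Z$ makes $1/w(h^*)$ a martingale, so the variance of the target's own score plays no role. Second, we choose $\kappa$ so that $M$ has density $1/(2\sqrt m)$. This bounds the average variance of the scores without a logarithmic loss. Third, we stop early. After $O(\log(2+n\epsilon)/\epsilon^2)$ steps, either $\bar p$ is accurate or $h^*$ is on the shortlist. The shortlist has at most $1/\epsilon$ members, which can be tried in turn.

In the lower bound, only an $O(\epsilon)$ fraction of the negative agents can reach the positive region of any hypothesis. Their absence changes the distribution of rejected agents by a factor $1\pm O(\epsilon)$, which carries $O(\epsilon^2)$ information per round. The proof is in Appendix~\ref{app:main}.

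If rejected agents are hidden too, the same instance gives a linear bound (Appendix~\ref{app:none}).

\begin{theorem}\label{thm:none}
$\SC_{\perp,\perp}(n,\epsilon)=\Theta(n/\epsilon)$.
\end{theorem}

\subsection{Agnostic Learning}
When the best hypothesis makes errors, the scores must not overcharge it for them. We therefore score a hypothesis only if its position is within $O(\epsilon)$ of the probe. After rescaling, the expected score never exceeds the true loss, and on average over $p$ it falls short by only $O(\epsilon)$. The narrow window costs another factor of $1/\epsilon$, and this cost is unavoidable.

\begin{theorem}\label{thm:agn}
In both settings $(\perp,(x,\Delta))$ and $(\perp,\Delta)$,
\[
\SC^{\mathrm{agn}}(n,\epsilon)=\Theta\Big(\frac{\log(1+n\epsilon)}{\epsilon^3}\Big).
\]
The same holds in $(x,\Delta)$ if $n\ge\epsilon^{-2}$. For general $\delta$, a proper learner in $(\perp,\Delta)$ succeeds with $O\big(\min\big\{\frac{\log(1+n\epsilon)+\log(1/\delta)}{\epsilon^3},\frac{n\log(1/\delta)}{\epsilon^2}\big\}\big)$ agents.
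\end{theorem}
The proof is in Appendix~\ref{app:agn}.

\subsection{A Combinatorial Measure}
We now allow $\cH$ to be infinite, under the usual measurability assumptions of VC theory.

\begin{definition}[Distance dimension]
Every nonempty class shatters the empty vector. A class $\cG$ shatters a vector $(b_1,\dots,b_m)$ of positive integers on points $(x_1,\dots,x_m)$ if there are at least $b_1$ values $v$ for which $\{h\in\cG:d(x_1,h)=v\}$ shatters $(b_2,\dots,b_m)$ on $(x_2,\dots,x_m)$. The distance dimension $D$ of $\cH$ is the supremum of $\sum_i\log_2b_i$ over all vectors that $\cH$ shatters on some sequence of points.
\end{definition}

Thus $D$ is the supremum of the logarithm of the number of leaves of a tree in which each node at level $i$ splits $b_i$ ways according to the distance from $x_i$. In particular, $1\le D\le\log_2|\cH|$.

\begin{theorem}\label{thm:dim}
For every metric space and every class $\cH$ of distance dimension $D$,
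\begin{align*}
\SC_{x,\Delta}(\cH,\epsilon)&\ge\frac{D-48}{2304\,\epsilon}, &
\SC_{\perp,(x,\Delta)}(\cH,\epsilon)&=O\Big(\frac{D\log^2(1/\epsilon)}{\epsilon}\Big),\\
\SC_{\perp,\Delta}(\cH,\epsilon)&=O\Big(\frac{D\log(1/\epsilon)}{\epsilon^2}\Big), &
\SC^{\mathrm{agn}}_{\perp,\Delta}(\cH,\epsilon)&=O\Big(\frac{D\log(1/\epsilon)}{\epsilon^3}\Big).
\end{align*}
Hence in each of these three settings, realizable or agnostic, $\cH$ is PAC learnable if and only if $D<\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:dim}. Since $D\le\log_2 n$, Theorems~\ref{thm:x}, \ref{thm:main} and~\ref{thm:agn} show that the powers of $1/\epsilon$ in the upper bounds cannot be lowered in general. As an example, thresholds on the real line take infinitely many distances from a single point. They have $D=\infty$, so they are not learnable under private radii.

\section{Non-ball Manipulations}
For general manipulation sets, $x$ no longer orders the hypotheses, and Lemma~\ref{lem:probe} has no analogue. The instance behind Theorem~\ref{thm:none} can be realized with a single original feature vector. This removes the logarithmic factors from Theorem~9 of \citet{shao2023}.

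\begin{theorem}\label{thm:nonball}
Under non-ball manipulations, the worst-case realizable sample complexity over classes of size $n$ is $\Theta(n/\epsilon)$ in all four settings.
\end{theorem}
The proof is in Appendix~\ref{app:none}.

\section{Discussion and Open Problems}
We have determined, up to constant factors, the worst-case realizable sample complexity in every setting of \citet{shao2023}. Under ball manipulations, hiding the original features does not change which classes are learnable, but it does change the dependence on $\epsilon$. Several questions remain.

\paragraph{Finer rates}
Our bounds match at constant confidence, and we do not claim that their dependence on $\delta$ is optimal. For an individual class, Theorem~\ref{thm:dim} also does not say where between $1/\epsilon$ and $1/\epsilon^2$ the rate in $(\perp,\Delta)$ lies.

\paragraph{Other models}
Algorithm~\ref{alg:main} relies on consecutive agents having the same distribution. We do not address regret against adversarial sequences, or a dimension for $(\perp,\perp)$ or for non-ball manipulations.

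\paragraph{Computation}
Our algorithms store one weight per hypothesis. It would be useful to attain the same rates using only an optimization oracle for $\cH$.

\appendix
\section{Technical Lemmas}\label{app:tech}

\subsection{Probes}
\begin{proof}[Proof of Lemma~\ref{lem:probe}]
The intervals $(a_x(h),a_x(h)+p(h)]$ partition $(0,1]$. The accepting hypotheses form an initial segment of the order, of total mass $\rho$. So $q_x(h,v)\le\rho$ if $h$ accepts and $q_x(h,v)\ge\rho$ otherwise, with strict inequalities when $p(h)>0$. This gives (a). It also gives (b), since $f$ accepts exactly when some $g_j$ does.

If $h\sim p$ and $v$ is uniform, then $q_x(h,v)$ is uniform. This gives (d), and also $\Pr(M>m)=\E(1-m)^K$, from which the density follows. Finally, the $u_h$ are functions of $v_0$, which $M$ does not use.
\end{proof}

\subsection{Multiplicative updates}
\begin{lemma}\label{lem:weights}
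Let $w_0\equiv1$ on $\cH$ and $w_t(h)=w_{t-1}(h)\xi_t(h)$ for random multipliers $\xi_t(h)\ge0$. Let $p_t\propto w_{t-1}$. Fix $h^\circ\in\cH$ and $\nu\ge0$, and let $\Gamma_t$ be determined by the history before step $t$. Suppose that, conditionally on this history,
\[
\E[1/\xi_t(h^\circ)]\le1+\nu\qquad\text{and}\qquad\E\sum_hp_t(h)\xi_t(h)\le1-\Gamma_t .
\]
Then, with probability at least $1-\delta$,
\[
0\le\ln\frac1{p_{T+1}(h^\circ)}\le\ln\frac{4n}{\delta^2}+\nu T-\sum_{t=1}^T\Gamma_t .
\]
\end{lemma}
\begin{proof}
Let $W_t=\sum_hw_t(h)$. Since $1+z\le e^z$, both $e^{-\nu t}/w_t(h^\circ)$ and $\frac1nW_t\exp(\sum_{s\le t}\Gamma_s)$ are nonnegative supermartingales starting at $1$. By Markov's inequality, with probability at least $1-\delta$ both are at most $2/\delta$ at time $T$. Multiply the two bounds and take logarithms.
\end{proof}

\subsection{Learning from a short list}
The next lemma is a standard online-to-batch conversion \citep[cf.][]{littlestone1989}.
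\begin{lemma}\label{lem:list}
Given $N$ hypotheses, one of which has zero loss, a learner that sees only $y_t$ and $\hat y_t$ can find a mixture of them with loss at most $\epsilon$, with probability at least $1-\delta$, in $T=\lceil2(N+\ln(1/\delta))/\epsilon\rceil$ rounds. This holds for arbitrary manipulation sets.
\end{lemma}
\begin{proof}
Deploy the first hypothesis on the list that has not yet erred, and output the uniform mixture of $f_1,\dots,f_T$. Let $X_t$ indicate a mistake in round $t$. Almost surely $\sum_tX_t<N$. Given the past, $\E e^{-X_t}=1-(1-e^{-1})\err(f_t)\le e^{-\err(f_t)/2}$. Hence $\E\exp(\sum_t(\err(f_t)/2-X_t))\le1$. By Markov's inequality, $\sum_t\err(f_t)\le2(N+\ln(1/\delta))$ with probability at least $1-\delta$.
\end{proof}

\subsection{Identifying a hidden index}
Let $\cD_0,\cD_1,\dots,\cD_n$ be distributions over agents on a finite feature space. The reference distribution $\cD_0$ need not be realizable. An \emph{action} $\pi$ is a map from contexts to classifiers; without context, it is just a classifier. Let $I_i(\pi)=\KL(P_i\|P_0)$, where $P_i$ is the law of one round's observations under $\cD_i$ and action $\pi$.

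\begin{lemma}\label{lem:info}
Let $0<\alpha\le\beta$, and suppose that $\sum_{i=1}^n(I_i(\pi)-\alpha)_+\le\beta$ for every action $\pi$. Suppose that, for each $i\in[n]$, a $T$-round learner outputs $i$ with probability at least $7/8$ under $\cD_i$. Then
\[
T\ge\frac{c}{\alpha}\ln\Big(1+\frac{n\alpha}{\beta}\Big),\qquad c=10^{-3}.
\]
In particular, if $\sum_iI_i(\pi)\le\beta$ for every $\pi$, then letting $\alpha\to0$ gives $T\ge cn/\beta$.
\end{lemma}
\begin{proof}
Include the learner's random seed in the transcript, so that its action $\pi_t$ is determined before round $t$. Let $\bP_i$ be the law of the transcript under $\cD_i$. Let $t_i$ be the first $t\le T$ with $\sum_{s\le t}(I_i(\pi_s)-\alpha)_+>1/20$, and let $t_i=\infty$ if there is none. Let $\bQ_i$ be the law of the transcript when agents come from $\cD_i$ in rounds $t<t_i$ and from $\cD_0$ in the remaining rounds. The chain rule gives
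\[
\KL(\bQ_i\|\bP_0)=\E_{\bQ_i}\sum_{t\le T,\ t<t_i}I_i(\pi_t)\le\alpha T+\tfrac1{20}.
\]

Let $E_i$ be the event that $t_i\le T$ or the learner outputs $i$. The laws $\bQ_i$ and $\bP_i$ agree on $\{t_i=\infty\}$, so $\bQ_i(E_i)\ge7/8$. On any transcript, at most $20\beta T$ indices have $t_i\le T$. Hence some $i$ satisfies
\[
q:=\bP_0(E_i)\le\frac{1+20\beta T}{n}.
\]
The binary entropy is below $0.38$ nats on $[7/8,1]$. Applying the data-processing inequality to the indicator of $E_i$ therefore gives
\begin{equation}\label{eq:fano}
\alpha T\ge\tfrac78\ln(1/q)-0.43 .
\end{equation}

Let $z=n\alpha/\beta\le n$, and assume for contradiction that $\alpha T<c\ln(1+z)$. Since $\ln(1+z)\le z/\sqrt{1+z}$, we get $q\le\frac1n+\frac{0.02}{\sqrt{1+z}}$. This has two consequences. First, $q\le0.52$, so $0.43\le\frac23\ln(1/q)$. Second, $q\le(1+z)^{-1/2}$, because $\sqrt{1+n}/n\le0.87$. Now \eqref{eq:fano} gives $\alpha T\ge\frac5{24}\ln(1/q)\ge\frac5{48}\ln(1+z)$, a contradiction.
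\end{proof}

\subsection{A family of hard instances}\label{app:cube}
Fix $k\ge2$ and let $\cX=[k]^n\cup\{e_1,\dots,e_n\}$, where the $e_j$ are $n$ further points. We call $[k]^n$ the \emph{cube}. For $x$ in the cube, let
\[
d(x,e_j)=1+\frac{x_j-1+j/n}{k},
\]
and let all other pairs of distinct points be at distance $1$. All nonzero distances lie in $[1,2]$, so $d$ is a metric. Let $\cH=\{h_1,\dots,h_n\}$, where $h_j$ is positive only at $e_j$.

An agent of \emph{level} $\theta\in\{0,\dots,k\}$ has $x$ in the cube and $r=1+\theta/k$. She can reach the whole cube, and she can reach $e_j$ exactly when $x_j\le\theta$. In all our distributions $x$ is uniform on the cube. Except in Appendix~\ref{app:proper}, the label is an independent fair coin and positive agents have level $k$. A distribution is then specified by the levels of the negative agents.

\paragraph{Choices of $f_t$}
Call a classifier \emph{trivial} if it is all-negative or is positive somewhere on the cube. It accepts nobody or everybody, and the response to it does not depend on the level. So it has loss $1/2$ and contributes nothing to $I_i$. Every other classifier is $f_a=\bigvee_{j\in a}h_j$ for a nonempty $a\subseteq[n]$. It accepts exactly when
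\[
m_a(x):=\min_{j\in a}x_j\le\theta .
\]
An accepted agent moves to $e_j$ for the smallest $j\in a$ that attains the minimum.

\paragraph{Learning identifies the index}
Each $f_a$ accepts all positive agents, so $\err(h_j)\le\err(f_a)\le1/2$ for $j\in a$. Suppose that, under $\cD_i$,
\begin{equation}\label{eq:gap}
\err(h_j)\ge\err(h_i)+3\epsilon\quad\text{for all }j\ne i .
\end{equation}
Then every classifier other than $h_i$ has loss at least $\err(h_i)+3\epsilon$. A predictor with excess loss at most $\epsilon$ must put mass at least $2/3$ on $h_i$, and so it identifies $i$. Thus Lemma~\ref{lem:info} applies to every PAC learner once \eqref{eq:gap} holds.

\paragraph{A load bound}
For a fixed $J\subseteq[n]$, let $c_l=|\{i\in J:x_i=l\}|$, which is binomial with parameters $|J|$ and $1/k$. By Jensen's inequality,
\begin{equation}\label{eq:load}
\E\max_{l\in[k]}c_l\le\ln\sum_l\E e^{c_l}\le\ln k+\frac{2|J|}{k}.
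\end{equation}

\section{Proof of Theorem~\ref{thm:x}}\label{app:x}
\paragraph{Upper bound}
Consider a step of Algorithm~\ref{alg:x} with current distribution $p$, and fix the agent. By Lemma~\ref{lem:probe}(a,b), every exposed hypothesis errs on her. The density of $M$ is
\[
\mu(m)=\frac1{H_N}\sum_{k=1}^N(1-m)^{k-1}=\frac{1-(1-m)^N}{mH_N}\ge\frac1{H_N}.
\]
Let $\ell$ be the loss of $p\vee p$ on this agent, and let $\omega\ge0$ be the expected $p$-mass of the exposed hypotheses. Lemma~\ref{lem:probe} gives
\begin{align*}
y=+1:&\qquad\ell=(1-\rho)^2, &&\omega=\int_\rho^1(1-m)\mu(m)\,dm\ge\frac{(1-\rho)^2}{2H_N};\\
y=-1:&\qquad\ell\le2\rho, &&\omega=\int_0^\rho m\,\mu(m)\,dm\ge\frac{\rho-1/N}{H_N}.
\end{align*}
If $N\ge4/\epsilon$, then $\omega\ge(\ell-\epsilon/2)/(4H_N)$ in both cases. The same inequality holds if $N=2n$ and $\zeta=0$. Indeed, $p$ is then uniform on its support, so either $\rho=0$ or $\rho-1/N\ge\rho/2$.

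Averaging over the agent, we may take $\Gamma_t=(1-\zeta)(\err(p_t\vee p_t)-\epsilon/2)/(4H_N)$ in Lemma~\ref{lem:weights}. For any $h^\circ$ and $\nu$ as in that lemma, with probability at least $1-\delta$,
\begin{equation}\label{eq:x-master}
\err(f_\out)\le\frac\epsilon2+\frac{4H_N}{1-\zeta}\Big(\nu+\frac{\ln(4n/\delta^2)}{T}\Big).
\end{equation}
Take $\zeta=0$ and $N=\min\{2n,\lceil4/\epsilon\rceil\}$. Almost surely $h^*$ is never exposed, so $\nu=0$ is valid for $h^\circ=h^*$. Thus $T=\lceil8H_N\ln(4n/\delta^2)/\epsilon\rceil$ rounds suffice.

\paragraph{Construction of the hard distributions}
Use the instance of Appendix~\ref{app:cube} with
\[
k=\max\Big\{2,\Big\lfloor\min\Big\{n^{1/4},\frac1{24\epsilon}\Big\}\Big\rfloor\Big\},\qquad\tau=\frac{6k\epsilon}{H_k-1}\le12k\epsilon\le\frac12 .
\]
Let $\theta_0\in\{0,\dots,k\}$ be independent of $x$, with $\Pr(\theta_0\ge m)=\tau/m$ for $m\in[k]$. A negative agent has level $\theta_0$ under $\cD_0$ and level $\min\{\theta_0,x_i-1\}$ under $\cD_i$. Under $\cD_i$ we have $\err(h_i)=0$, and for $j\ne i$,
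\[
\err(h_j)=\frac12\sum_{m=1}^k\frac1k\cdot\frac{k-m}{k}\cdot\frac\tau m=\frac{\tau(H_k-1)}{2k}=3\epsilon .
\]
So $\cD_i$ is realizable and \eqref{eq:gap} holds.

\paragraph{Information per round}
Suppose that the action $\pi$ deploys $f_a$ on seeing $x$, and write $m=m_a(x)$. Under $\cD_0$, a negative agent at $x$ is accepted with probability $\tau/m$. Under $\cD_i$, this probability is unchanged if $x_i>m$ and is $0$ otherwise. In the latter case the divergence is $-\ln(1-\tau/m)\le2\tau/m$. Half of the agents are negative, so the divergence conditional on $x$ is at most $\frac\tau m\one{x_i\le m}$.

For any $J\subseteq[n]$ we have $|\{i\in J:x_i\le m\}|\le m\max_lc_l$. Hence \eqref{eq:load} gives
\[
\sum_{i\in J}I_i(\pi)\le\tau\ln k+\frac{2\tau}{k}|J| .
\]
Set $\alpha=2\tau/k$ and $\beta=\tau k$, and take $J=\{i:I_i(\pi)>\alpha\}$. This verifies the hypothesis of Lemma~\ref{lem:info}, so
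\[
T\ge\frac{c\,(H_k-1)}{12\epsilon}\ln\Big(1+\frac{2n}{k^2}\Big).
\]
Finally, $2n/k^2\ge\sqrt n/2$ and $H_k-1=\Omega(\log\min\{n,1/\epsilon\})$. \qed

\section{Proof of Theorem~\ref{thm:proper}}\label{app:proper}
The upper bound follows from Theorem~\ref{thm:main}, whose learner is proper.

For the lower bound, use the space of Appendix~\ref{app:cube} with $k=\lfloor1/(12\epsilon)\rfloor$, and make all agents positive. Under $\cD_0$, the level is uniform on $\{k-1,k\}$ and independent of $x$. Under $\cD_i$ it is the same, except that it equals $k$ whenever $x_i=k$. Then $\err(h_i)=0$ and $\err(h_j)=\frac1{2k}(1-\frac1k)\ge3\epsilon$ for $j\ne i$. So a proper predictor with loss at most $\epsilon$ identifies $i$.

Trivial classifiers again give no information. Given $x$, the response to $f_a$ has the same law under $\cD_i$ and $\cD_0$ unless $m_a(x)=x_i=k$, in which case the divergence is $\ln2$. Thus $I_i(f_a)\le k^{-|a\cup\{i\}|}$, which is at most $k^{-2}$ unless $a=\{i\}$. Lemma~\ref{lem:info} with $\alpha=k^{-2}$ and $\beta=k^{-1}$ gives $T\ge ck^2\ln(1+n/k)$. \qed

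\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first analyze one step of Algorithm~\ref{alg:main} for general parameters. Write $d\mu$ for $\mu(m)\,dm$.

\begin{lemma}\label{lem:step}
Condition on the history before a step, and let $p$ be the current distribution. For every $h$,
\begin{equation}\label{eq:mean}
\E Z(h)=\E\Big[\one{y=+1}\int_\rho^1\psi(u_h,m)\,d\mu+\one{y=-1}\int_0^\rho\phi(u_h,m)\,d\mu\Big].
\end{equation}
Moreover, $\E\sum_h\frac{p(h)}{1+Z(h)}\le1-\Gamma$, where
\begin{equation}\label{eq:gamma}
\Gamma=\E\Big[\one{y=+1}\int_\rho^1\!\!\int_0^1(\psi-4\psi^2)\,du\,d\mu+\one{y=-1}\int_0^\rho\!\!\int_0^1\phi\,du\,d\mu\Big]-6\int_0^1\!\!\int_0^1\phi^2\,du\,d\mu .
\end{equation}
\end{lemma}
\begin{proof}
The two agents have the same law and are independent of the probe. Hence
\[
\E[B'(h)-B(h)]=\E[\one{y=-1,\hat y=+1}\,\phi(u_h(x),M(x))].
\]
Together with Lemma~\ref{lem:probe}(b,c), this gives \eqref{eq:mean}.

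Since $Z\ge-1/2$, we have $\frac1{1+Z}=1-Z+\frac{Z^2}{1+Z}\le1-Z+2Z^2$. Since $A,B,B'\ge0$, we have $Z^2\le(A+B')^2+B^2\le2A^2+2B'^2+B^2$. Therefore
\[
\frac1{1+Z}\le1-(A-4A^2)-(B'-B)+4B'^2+2B^2 .
\]
Average over $h\sim p$ and take expectations. By Lemma~\ref{lem:probe}(c,d), given an agent, her pair $(u_h,M)$ has law $du\,d\mu$. The terms $A-4A^2$ and $B'-B$ give the expectation in \eqref{eq:gamma}. Each of $B^2$ and $B'^2$ has mean at most $\iint\phi^2\,du\,d\mu$.
\end{proof}

\paragraph{Choice of parameters}
Let $\kappa(k)=(-1)^{k+1}\binom{1/2}{k}$ for $k\ge1$. This is the distribution of \citet{sibuya1979}, with generating function $\E s^K=1-\sqrt{1-s}$. Differentiating at $s=1-m$ gives $\mu(m)=1/(2\sqrt m)$. Let $\eta=\epsilon/320$ and
\[
\phi(u,m)=\frac{2\eta}{\sqrt m}\,\one{m\ge u,\ m\ge16\eta^2},\qquad\psi(u,m)=\frac18\,\one{m\le u}.
\]
Both functions take values in $[0,1/2]$.

\paragraph{Loss analysis}
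Suppose that $h$ is correct on the agent. If she is positive, then $u_h\le\rho$, so $\psi(u_h,m)=0$ for $m>\rho$. If she is negative, then $u_h\ge\rho$, so $\phi(u_h,m)=0$ for $m<\rho$. The expression inside the expectation in \eqref{eq:mean} therefore vanishes. It is always at most $1/2$, so
\[
\E Z(h)\le\err(h)/2 .
\]
Next we bound the three integrals in \eqref{eq:gamma}. The first uses $\mu\ge1/2$ and $(\frac{1-\rho}{8}-4\eta)^2\ge0$:
\begin{align*}
\int_\rho^1\!\!\int_0^1(\psi-4\psi^2)\,du\,d\mu&=\frac1{16}\int_\rho^1(1-m)\,d\mu\ge\frac{(1-\rho)^2}{64}\ge\eta(1-\rho)-16\eta^2,\\
\int_0^\rho\!\!\int_0^1\phi\,du\,d\mu&=\eta\,(\rho-16\eta^2)_+\ge\eta\rho-16\eta^2,\\
\int_0^1\!\!\int_0^1\phi^2\,du\,d\mu&\le\int_0^1m\cdot\frac{4\eta^2}{m}\,d\mu=4\eta^2 .
\end{align*}
The loss of $p$ is $1-\rho$ on a positive agent and $\rho$ on a negative one. Hence $\Gamma\ge\eta\err(p)-40\eta^2=\eta(\err(p)-\epsilon/8)$. Apply Lemma~\ref{lem:weights} with $\xi=1/(1+Z)$. For any fixed $h^\circ$, with probability at least $1-\delta$,
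\begin{equation}\label{eq:master}
0\le\ln\frac1{p_{T+1}(h^\circ)}\le\ln\frac{4n}{\delta^2}+\frac T2\err(h^\circ)-\eta T\Big(\err(\bar p)-\frac\epsilon8\Big).
\end{equation}
This inequality does not assume realizability.

\paragraph{Using the shortlist}
Take $h^\circ=h^*$ and $T=\lceil\frac{8}{\eta\epsilon}\ln\frac{4(1+n\epsilon)}{\delta^2}\rceil$. If $\err(\bar p)>\epsilon/4$, the right side of \eqref{eq:master} is at most $\ln\frac n{1+n\epsilon}\le\ln\frac1\epsilon$. So, with probability at least $1-\delta$, either $\err(\bar p)\le\epsilon/4$ or $h^*\in S$.

Now deploy independent draws from $\bar p$ to $O(\log(1/\delta)/\epsilon)$ fresh agents. If the error frequency is at most $\epsilon/2$, output $\bar p$. Otherwise run the learner of Lemma~\ref{lem:list} on $S$, and output an arbitrary hypothesis if the list runs out. By Chernoff bounds, except with probability $\delta$, the test passes if $\err(\bar p)\le\epsilon/4$ and fails if $\err(\bar p)>\epsilon$. The output is proper and has loss at most $\epsilon$ with probability at least $1-3\delta$.

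Since $|S|\le1/\epsilon$, the number of agents is $2T+O(\epsilon^{-2}+\epsilon^{-1}\log(1/\delta))$. Replacing $\delta$ by $\delta/3$ gives the first term of the minimum in the theorem. Lemma~\ref{lem:list} applied to all of $\cH$ gives the second. At $\delta=1/8$, the first term is $O(\log(1+n\epsilon)/\epsilon^2)$ when $n\epsilon\ge1$, and the second is when $n\epsilon<1$.

\paragraph{Construction of the hard distributions}
Use the instance of Appendix~\ref{app:cube} with $k=2$, and let $\tau=24\epsilon\le1/2$. Negative agents have level $0$ or $1$. Given $x$, the probability of level $1$ is $\tau/2$ under $\cD_0$ and $\tau\one{x_i=2}$ under $\cD_i$. Under $\cD_i$ we have $\err(h_i)=0$, and for $j\ne i$,
\[
\err(h_j)=\tfrac\tau2\Pr(x_i=2,x_j=1)=\tfrac\tau8=3\epsilon .
\]
So $\cD_i$ is realizable and \eqref{eq:gap} holds.

\paragraph{Information per round}
Fix $f_a$ with $a=\{j_1<\dots<j_s\}$. We bound the KL divergence by the $\chi^2$ divergence:
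\[
I_i(f_a)\le\sum_o\frac{(P_i(o)-P_0(o))^2}{P_0(o)},
\]
where $o$ ranges over the observations $(y,\hat y,\Delta)$. They are of three kinds.
\begin{itemize}[leftmargin=*]
\item \emph{A positive agent.} Here $P_i(o)=P_0(o)$.
\item \emph{A rejected negative agent, who shows $x$.} Here $P_0(o)\ge2^{-n-1}(1-\tau/2)\ge2^{-n-2}$ and $|P_i(o)-P_0(o)|\le2^{-n-1}\tau/2$. For each $i$, the $2^n$ such observations contribute at most $\tau^2/4$ in total.
\item \emph{An accepted negative agent, who shows $e_{j_l}$.} This occurs exactly when her level is $1$, $x_{j_1}=\dots=x_{j_{l-1}}=2$ and $x_{j_l}=1$. So $P_0(o)=\tau2^{-l-2}$. We have $P_i(o)=2P_0(o)$ for $i\in\{j_1,\dots,j_{l-1}\}$, $P_i(o)=0$ for $i=j_l$, and $P_i(o)=P_0(o)$ for all other $i$. Summed over all $i$ and $l$, these observations contribute $\sum_ll\,\tau2^{-l-2}\le\tau/2$.
\end{itemize}
Lemma~\ref{lem:info} applies with $\alpha=\tau^2/4$ and $\beta=\tau/2$, and gives
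\[
T\ge\frac{c\,\ln(1+12n\epsilon)}{144\,\epsilon^2}.
\]
This completes the proof. \qed

\section{Proofs of Theorems~\ref{thm:none} and~\ref{thm:nonball}}\label{app:none}
Both upper bounds follow from Lemma~\ref{lem:list}.

For the lower bounds, take the distributions of Appendix~\ref{app:main}, and merge all observations of rejected negative agents into one observation $o$. Then $P_0(o)\ge1/4$. Let $|a|=s$. The probability that the agent is negative and accepted by $f_a$ is $\frac\tau4(1-2^{-s})$ under $\cD_0$ and under $\cD_i$ for $i\notin a$. It is $\frac\tau4(1-2^{1-s})$ for $i\in a$. Summed over $i$, the merged observation thus contributes at most $4s(\frac\tau42^{-s})^2\le\tau^2/16$ to the $\chi^2$ divergences. The other contributions are unchanged, so $\sum_iI_i(f_a)\le\tau$. Lemma~\ref{lem:info} gives $T\ge cn/(24\epsilon)$. The feedback in $(\perp,\perp)$ is a function of the merged feedback, which proves Theorem~\ref{thm:none}.

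For Theorem~\ref{thm:nonball}, collapse the cube to a single point $0$. Replace an agent with features $x$ and level $\theta$ by an agent with the same label, original feature vector $0$ and manipulation set $\{0\}\cup\{e_j:x_j\le\theta\}$. Ties are broken toward the smallest index. The loss of each $f_a$ is unchanged, and trivial classifiers still have loss $1/2$ and give no information. The context is constant, positive agents respond identically under all the distributions, and negative agents produce exactly the merged feedback. So the same bound holds in $(x,\Delta)$, and hence in all four settings. \qed

\section{Proof of Theorem~\ref{thm:agn}}\label{app:agn}
\paragraph{Upper bound}
We use Median Elimination \citep{evendar2006}. Given $N$ arms with Bernoulli losses, it finds an arm whose mean is within $\epsilon$ of the best, with probability at least $1-\delta$, in $O(N\epsilon^{-2}\log(1/\delta))$ pulls. A predictor is such an arm. Running it on $\cH$ gives the second term of the minimum.

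For the first term, let $\gamma=\epsilon/44$. Run Algorithm~\ref{alg:main} with $K\equiv1$, so that $\mu\equiv1$, and with
\[
\phi(u,m)=\gamma\,\one{u\le m\le u+\gamma},\qquad\psi(u,m)=\gamma\,\one{u-\gamma\le m\le u}.
\]
As before, the expression inside the expectation in \eqref{eq:mean} vanishes when $h$ is correct. It is now at most $\gamma^2$, so $\E Z(h)\le\gamma^2\err(h)$.

We have $\int_0^1\phi\,du=\gamma\min\{m,\gamma\}$ and $\int_0^1\psi\,du=\gamma\min\{1-m,\gamma\}$. Therefore
\[
\int_0^\rho\!\!\int_0^1\phi\,du\,dm\ge\gamma^2(\rho-\gamma),\qquad\int_\rho^1\!\!\int_0^1\psi\,du\,dm\ge\gamma^2(1-\rho-\gamma).
\]
The integrals of $\phi^2$ and $\psi^2$ over the unit square are at most $\gamma^3$. So \eqref{eq:gamma} gives $\Gamma\ge\gamma^2(\err(p)-11\gamma)=\gamma^2(\err(p)-\epsilon/4)$. Let $h^\circ$ attain $\OPT$. By Lemma~\ref{lem:weights} with $\nu=\gamma^2\OPT$, with probability at least $1-\delta$,
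\[
\ln\frac1{p_{T+1}(h^\circ)}\le\ln\frac{4n}{\delta^2}-\gamma^2T\Big(\err(\bar p)-\OPT-\frac\epsilon4\Big).
\]
For $T=\lceil\frac4{\gamma^2\epsilon}\ln\frac{4(1+n\epsilon)}{\delta^2}\rceil$, it follows that either $\err(\bar p)\le\OPT+\epsilon/2$ or $h^\circ\in S$. Run Median Elimination with accuracy $\epsilon/2$ on the at most $1+1/\epsilon$ arms $S\cup\{\bar p\}$. This takes $O(\epsilon^{-3}\log(1/\delta))$ more agents. With probability at least $1-2\delta$, the result is a proper predictor with loss at most $\OPT+\epsilon$. Replace $\delta$ by $\delta/2$. At $\delta=1/8$, splitting into the cases $n\epsilon\ge1$ and $n\epsilon<1$ gives $O(\log(1+n\epsilon)/\epsilon^3)$.

\paragraph{Construction of the hard distributions}
Use the instance of Appendix~\ref{app:cube} with $k=\lfloor1/(36\epsilon)\rfloor\ge2$. Independently of $x$, a negative agent has one of three equally likely types. Under $\cD_0$, the first type has level $0$, the second has level $k$, and the third has an independent uniform level in $[k]$. Under $\cD_i$, an agent of the third type whose level equals $x_i$ has her level lowered by one.

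For $m\in[k]$, the probability given $x$ that a negative agent has level at least $m$ is
\[
G(m)=\frac13+\frac{k-m+1}{3k}\in\Big[\frac13,\frac23\Big]\ \text{ under }\cD_0,\qquad G(m)-\frac{\one{m=x_i}}{3k}\ \text{ under }\cD_i .
\]
Hence, under $\cD_i$, $\err(h_j)-\err(h_i)=\frac1{6k}(1-\frac1k)\ge\frac1{12k}\ge3\epsilon$ for $j\ne i$, and \eqref{eq:gap} holds.

\paragraph{Information per round}
The KL divergence between Bernoulli laws with means $g'$ and $g$ is at most $\frac{(g'-g)^2}{g(1-g)}$. So the divergence for $f_a$, conditional on $x$, is at most $\frac1{4k^2}\one{m_a(x)=x_i}$.

In $(\perp,(x,\Delta))$, the set $a$ does not depend on $x$. If $m_a(x)=x_i$, then either $x_i=\min_{j\in a\setminus\{i\}}x_j$, or $i$ is the unique minimizer in $a$. The first event has probability at most $1/k$. The second events are disjoint for different $i$. So Lemma~\ref{lem:info} applies with $\alpha=1/(4k^3)$ and $\beta=1/(4k^2)$, and gives $T\ge4ck^3\ln(1+n/k)$. The bound carries over to the harder setting $(\perp,\Delta)$.

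In $(x,\Delta)$, \eqref{eq:load} gives $\sum_{i\in J}I_i(\pi)\le\frac1{4k^2}(\ln k+2|J|/k)$ for all $J$. So the lemma applies with $\alpha=1/(2k^3)$ and $\beta=(1+\ln k)/(4k^2)$. If $n\ge\epsilon^{-2}$, then $k\le\sqrt n$, and the resulting bound is $\Omega(k^3\log n)$. \qed

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}
The \emph{pattern} of $h$ on $(x_1,\dots,x_m)$ is $(d(x_1,h),\dots,d(x_m,h))$.

\begin{lemma}\label{lem:sauer}
For $m\ge4D$, the class $\cH$ has at most $(e^3m/D)^D$ patterns on any $m$ points.
\end{lemma}
\begin{proof}
It suffices to treat finite nonempty subclasses $\cG$. We claim that the number of patterns of $\cG$ equals the number of vectors that it shatters on the given points. For $m=0$, both numbers are $1$. For $m\ge1$, let $\cG_v=\{h\in\cG:d(x_1,h)=v\}$. For a vector $b'$ of length $m-1$, let $N(b')$ be the number of values $v$ such that $\cG_v$ shatters $b'$ on $(x_2,\dots,x_m)$. By induction, $\cG$ has $\sum_{b'}N(b')$ patterns. It shatters $(b_1,b')$ exactly when $1\le b_1\le N(b')$, which proves the claim.

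Every shattered vector has $\prod_ib_i\le2^D$. For $s\ge2$ we have $\sum_{j\ge1}j^{-s}\le1+3\cdot2^{-s}$. So the number of shattered vectors is at most
\[
\sum_{b_1,\dots,b_m\ge1}\Big(\frac{2^D}{\prod_ib_i}\Big)^s\le2^{sD}\exp(3m2^{-s}).
\]
Choose $s$ with $2^s=m/D$.
\end{proof}

\paragraph{Reduction to a finite class}
We use the following bound of \citet{blumer1989}. Suppose that a family of sets induces at most $\Pi$ subsets on any $2m$ points, and that $m\ge8/\epsilon'$. Then, except with probability $2\Pi\,2^{-\epsilon'm/2}$, an i.i.d.\ sample of size $m$ meets every set in the family that has probability greater than $\epsilon'$.

Fix $h^*\in\cH$, with zero loss in the realizable case and with loss at most $\OPT+\epsilon/3$ in the agnostic case. Deploy the all-negative classifier for $m$ rounds to observe $x_1,\dots,x_m$. Let $\cH'\subseteq\cH$ contain one hypothesis for each pattern, and let $h^\circ\in\cH'$ have the pattern of $h^*$. Apply the bound above and Lemma~\ref{lem:sauer} to the sets $\{x:d(x,h)\ne d(x,h^*)\}$, $h\in\cH$. For a suitable $m=O(D\log(1/\epsilon')/\epsilon')$, with probability at least $15/16$,
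\[
\err(h^\circ)\le\err(h^*)+\epsilon',\qquad\text{and}\qquad\log|\cH'|=O(D\log(1/\epsilon')).
\]

\paragraph{Upper bounds}
We now learn $\cH'$ from fresh agents, with $\delta=1/16$. Write $\Lambda=\ln(4|\cH'|/\delta^2)$.
\begin{itemize}[leftmargin=*]
\item In $(\perp,(x,\Delta))$, run Algorithm~\ref{alg:x} with $N=\lceil4/\epsilon\rceil$ and $\zeta=1/2$, and take $\epsilon'=\epsilon/(32H_N)$. Only erring hypotheses are exposed, so \eqref{eq:x-master} holds with $\nu=\err(h^\circ)\le\epsilon'$. Thus $T=\lceil32H_N\Lambda/\epsilon\rceil$ steps suffice.
\item In $(\perp,\Delta)$, run Algorithm~\ref{alg:main} with the functions and the distribution $\kappa$ of Appendix~\ref{app:main}, take $\epsilon'=\eta\epsilon/2$, and output $\bar p$. By \eqref{eq:master}, $\err(\bar p)\le\frac\epsilon8+\frac\epsilon4+\frac\Lambda{\eta T}$. Thus $T=\lceil2\Lambda/(\eta\epsilon)\rceil$ steps suffice.
\item In the agnostic case, take $\epsilon'=\epsilon/3$ and apply Theorem~\ref{thm:agn} to $\cH'$ with accuracy $\epsilon/3$.
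\end{itemize}
In each case the total number of agents, including the first $m$, is within the stated bound.

\paragraph{Construction of the hard distributions}
Let $\cH$ shatter $(b_1,\dots,b_m)$ on $(x_1,\dots,x_m)$, with $D'=\sum_i\log_2b_i>0$. Fix a tree witnessing this, with one hypothesis at each leaf. Let $R$ exceed all finite distances between the points $x_i$ and the leaf hypotheses. Let $\sigma>0$ be smaller than every gap between distinct numbers among these distances and $R$.

For a leaf hypothesis $h$, define $\cD_h$ as follows. With probability $1-24\epsilon$, the agent is a \emph{filler}, with features $x_1$ and radius $R$. Otherwise, choose $i$ with probability $\log_2(b_i)/D'$ and let $v=\min\{d(x_i,h),R\}$. The agent has features $x_i$, and a fair coin sets her radius to $v$ or to $(v-\sigma)_+$. Every agent is labeled positive exactly when $h$ accepts her, so $\cD_h$ is realizable. We draw the target $h$ uniformly from the leaves.

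\paragraph{A fixed classifier fits few targets}
Say that $f$ \emph{passes} level $i$ if it is correct on both agents of $\cD_h$ at that level. Consider two children of a node at level $i$, with distances $v_1<v_2$. The first gives a positive agent at $x_i$ with radius $v_1$. The second gives a negative agent at $x_i$ with radius $\min\{v_2,R\}-\sigma>v_1$. No classifier is correct on both. So, given the earlier levels of the path to $h$, a fixed $f$ passes level $i$ with probability at most $1/b_i$. It follows that
\[
\E_h\prod_{i\text{ passed}}\sqrt{b_i}\le\prod_{i=1}^m\Big(1+\frac{\sqrt{b_i}-1}{b_i}\Big)\le\prod_{i=1}^mb_i^{1/3}=2^{D'/3}.
\]
The second inequality holds because each factor equals $1$ if $b_i=1$ and is always at most $5/4<2^{1/3}$.

Failing level $i$ costs loss at least $12\epsilon\log_2(b_i)/D'$. Hence $\err(f)\le2\epsilon$ implies $\prod_{i\text{ passed}}\sqrt{b_i}\ge2^{5D'/12}$. By Markov's inequality,
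\begin{equation}\label{eq:few}
\Pr_h(\err(f)\le2\epsilon)\le2^{-D'/12}.
\end{equation}

\paragraph{Counting transcripts}
Take a $T$-round PAC learner in $(x,\Delta)$, and draw a classifier $f$ from its output. Then $\err(f)\le2\epsilon$ with probability at least $\frac78\cdot\frac12$. The number $T'$ of non-filler rounds exceeds $96\epsilon T$ with probability at most $1/4$. So, with probability at least $3/16$, both $\err(f)\le2\epsilon$ and $T'\le96\epsilon T$.

Fix the learner's randomness, including that used to draw $f$. Fix also which rounds are fillers, the chosen levels, and the coins for the radii. All of these are independent of $h$. The transcript, and hence $f$, is now determined by the label of the filler and by the pairs $(y_t,\hat y_t)$ in the non-filler rounds. So $f$ takes at most $2\cdot4^{T'}$ values as $h$ varies. A union bound with \eqref{eq:few} gives
\[
\frac3{16}\le2\cdot4^{96\epsilon T}\cdot2^{-D'/12}.
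\]
Thus $T\ge(D'-48)/(2304\epsilon)$. Taking the supremum over shattered vectors completes the proof. \qed

\end{document}
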